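\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A Short Proof of the Maximum Principle for Minimum-Time Stochastic Control Under Mean Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: Yang (2025) stated a maximum principle for a controlled diffusion with convex control domain, stopped when the mean of a target process first reaches zero, under the assumption that this mean has nonzero slope at the optimal terminal time. We give a short proof which uses no variational equation, does not differentiate the terminal time, and treats the three cases of the theorem together. We make explicit one condition that the original proof uses without stating it: the expected cost rate at the optimal terminal time must be the limit of its local averages. An example shows that the printed statement is false without this condition. When the condition is dropped and the control domain is bounded, the same argument gives the maximum principle with a multiplier in an explicit interval.

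\medskip
\noindent\textbf{Keywords}: stochastic maximum principle; varying terminal time; mean constraint

\smallskip
\noindent\textbf{MSC2020}: 93E20; 49K45; 60H10

\section{Introduction}

An investment plan that ends when its expected value reaches a target has a horizon that is deterministic but depends on the strategy. Problems of this kind lead to the cost functional
\begin{equation}\label{cost}
J(u)=\E\bigg[\int_0^{\tau^u}f(X^u(t),u(t))\,\dd t+\Psi(X^u(\tau^u))\bigg]
\end{equation}
with the terminal time
\begin{equation}\label{time}
\tau^u=\inf\big\{t\in[0,T]:\E[Y^u(t)]\le 0\big\}\wedge T,
\end{equation}
where $X^u$ is the state and $Y^u$ measures the distance to the target.

For a fixed horizon, the local stochastic maximum principle is found in \cite{Bi78,Be82}, the global one in \cite{P90}, and a mean-field version in \cite{AD11}. Constraints on expectations were treated in \cite{K72}. Terminal times of the form \eqref{time} were introduced by Yang \cite{Y20}, with $Y^u$ a function of $X^u$. That work was extended to recursive costs in \cite{WY23} and to non-convex control domains in \cite{SY24}. In \cite{Y25}, $Y^u$ solves an equation of mean-field type, and the main result, \cite[Theorem 2.6]{Y25}, is the corresponding maximum principle.

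The proofs in \cite{Y20,WY23,SY24,Y25} share one plan, and we know of no other for this problem. One expands the state by a variational equation, differentiates the terminal time with respect to the perturbation, inserts both into the cost, and removes the variational process by duality. The derivatives of the terminal time and of the cost are each computed in three cases. In \cite{Y25} this takes six lemmas, two of which are referred to earlier work.

Here we prove \cite[Theorem 2.6]{Y25} from two short lemmas, both proved in full. There are three simplifications.

(i). The terminal time is not differentiated, and no rate of convergence is needed for it. Along the optimal trajectory and near its terminal time, the change of cost is asymptotically a constant multiple of the change of the mean target. At the perturbed hitting time, the latter change can be read off from the constraint.

(ii). There is no variational equation. One application of It\^o's product rule to the actual difference of two states gives the increments of both the cost and the mean target, at all times near the optimal one.

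(iii). The three cases have a single proof. We only ask whether the perturbed control reaches the target or misses it.

The statement in \cite{Y25} needs one correction. It involves the value of the optimal control at the single instant $\tau^{\bar u}$, which the printed hypotheses do not determine, and taken literally it is false (Example \ref{ex-version}). Its proof uses a regularity property at that instant, which we state as Assumption \ref{ass-R}. We add no other hypothesis. Theorem \ref{thm-interval} describes what remains true without it when, for instance, the control domain is bounded.

The ingredients have classical sources. Eliminating the terminal time through the ratio of the rates of the payoff and of the stopping function goes back at least to Bryson and Denham \cite{BD62}. Writing the increment of a cost through the increment of the Hamiltonian is the method of Rozonoer \cite{R59}. Its stochastic form is standard in proofs of sufficient conditions \cite[Chapter 3]{YZ99}, and another exact cost identity is used for necessary conditions in \cite{RF26}. The exchange of expectations in the mean-field terms is the usual one \cite{AD11}, and the continuity of the hitting time is shown by the sign-change argument of \cite{Y20}. Our contribution is to combine these so that the variational process and the derivative of the terminal time are never needed.

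Section \ref{sec-form} gives the model and the theorem, and Section \ref{sec-smp} gives the proof. Section \ref{sec-terminal} examines the conditions at the terminal time. Section \ref{sec-con} concludes.

\section{Formulation}\label{sec-form}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on $(\Omega,\mathcal F,P)$, with its augmented natural filtration. Write $\|\phi\|^2=\E\int_0^T|\phi(t)|^2\dd t$. Let $U\subset\R^k$ be convex. The set $\mathcal U$ of controls consists of the progressively measurable $U$-valued processes on $[0,T]$ with $\|u\|<\infty$. Given $x_0\in\R^m$ and $y_0>0$, the state and the scalar target process satisfy $X^u(0)=x_0$, $Y^u(0)=y_0$ and
\begin{align}
\dd X^u&=b(X^u,u)\,\dd t+\sigma(X^u,u)\,\dd W,\label{state}\\
\dd Y^u&=h\big(\E[X^u],X^u,\E[b(X^u,u)],u\big)\,\dd t+g\big(\E[X^u],X^u,u\big)\,\dd W.\label{target}
\end{align}
The columns of $\sigma$ are $\sigma^1,\dots,\sigma^d$, and $c$ denotes a constant that may change from line to line. Assumptions \ref{ass-lip}--\ref{ass-G} below are those of \cite{Y25}. That paper also takes the coefficients to be uniformly continuous, which we do not need.

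\begin{assumption}\label{ass-lip}
$b$ and $\sigma$ are Lipschitz in $x$, uniformly in $u$.
\end{assumption}

\begin{assumption}\label{ass-growth}
For all values of the arguments, $|b(x,u)|+|\sigma(x,u)|\le c(1+|x|)$ and $|h(x,x',x'',u)|+|g(x,x',u)|\le c(1+|x|+|x'|+|x''|)$.
\end{assumption}

\begin{assumption}\label{ass-diff}
$b,\sigma,f,h,g$ are differentiable. The derivatives of $b,\sigma$ are bounded, and those of $f,h,g$ grow at most linearly. $\Psi$ is twice differentiable, and $\Psi_x,\Psi_{xx}$ are bounded.
\end{assumption}

Besides It\^o calculus we use two standard facts. First, \eqref{state} has a unique solution, $\sup_t|X^u(t)|$ has all moments, and, since $b,\sigma$ are Lipschitz in $(x,u)$,
\begin{equation}\label{stab}
\E\sup_{t\le T}|X^u(t)-X^{u'}(t)|^2\le c\,\|u-u'\|^2
\end{equation}
(see \cite[Chapter 1]{YZ99}). Second, a linear backward equation with bounded coefficients, and with square-integrable free term and terminal value, has a unique adapted solution $(p,q)$ such that $p$ is continuous and $\E\sup_t|p|^2+\E\int|q|^2\dd t<\infty$ (see \cite{PP90} or \cite[Chapter 7]{YZ99}).

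Define the cost of stopping at time $t$ and the mean target by
\[
C^u(t)=\E\bigg[\int_0^tf(X^u,u)\,\dd s+\Psi(X^u(t))\bigg],\qquad M^u(t)=\E[Y^u(t)],
\]
so that $J(u)=C^u(\tau^u)$. Let $\bar u$ minimize $J$ over $\mathcal U$, and write $\bar X,\bar C,\bar M,\tau$ for $X^{\bar u},C^{\bar u},M^{\bar u},\tau^{\bar u}$. A bar on a coefficient or on one of its derivatives means evaluation along the optimal pair. In particular, $\bar h_i(t)$ is the gradient of $h$ in its $i$-th argument at $(\E[\bar X(t)],\bar X(t),\E[\bar b(t)],\bar u(t))$. Put
\[
G(t)=\E[\bar h(t)],\qquad
R(t)=\E\bigg[\bar f(t)+\bar\Psi_x(t)^\top\bar b(t)+\frac12\sum_{j=1}^d\bar\sigma^j(t)^\top\bar\Psi_{xx}(t)\bar\sigma^j(t)\bigg].
\]
By \eqref{target} and It\^o's formula (see Remark \ref{rem-ito} if $\Psi_{xx}$ is not continuous),
\begin{equation}\label{rates}
\bar M(t)=y_0+\int_0^tG(s)\,\dd s,\qquad \bar C(t)=\Psi(x_0)+\int_0^tR(s)\,\dd s.
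\end{equation}
All limits in $t$ are taken within $[0,T]$.

\begin{assumption}\label{ass-G}
$\tau$ is a Lebesgue point of $G$, and $G(\tau)\ne0$.
\end{assumption}

\begin{assumption}\label{ass-R}
$(t-\tau)^{-1}\int_\tau^tR(s)\,\dd s\to R(\tau)$ as $t\to\tau$. This holds, for example, if $\tau$ is a Lebesgue point of $R$.
\end{assumption}

\begin{remark}\upshape
Assumption \ref{ass-R} is not listed in \cite{Y25}. It is used there in the proof of Lemma 3.6, for the terms $I_1$ and $I_2$, where an integral over a short interval with endpoint $\tau$ is replaced by the length of the interval times the value at $\tau$.
\end{remark}

The adjoint equations on $[0,\tau]$ are
\begin{align}
-\dd p&=\Big[\bar b_x^\top p+\sum_{j}(\bar\sigma_x^j)^\top q^j-\bar f_x\Big]\dd t-q\,\dd W,\label{adj}\\
-\dd p_0&=\Big[\bar b_x^\top p_0+\sum_{j}(\bar\sigma_x^j)^\top q_0^j-\E[\bar h_1]-\bar h_2-\bar b_x^\top\E[\bar h_3]\Big]\dd t-q_0\,\dd W,\label{adj0}
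\end{align}
with $p(\tau)=-\Psi_x(\bar X(\tau))$ and $p_0(\tau)=0$. Both have unique solutions, because $\|\bar f_x\|$ and $\|\bar h_i\|$ are finite. Define the row vectors
\begin{align*}
H_u(t)&=p^\top\bar b_u+\sum_j(q^j)^\top\bar\sigma^j_u-\bar f_u^\top,\\
\hat K(t)&=p_0^\top\bar b_u+\sum_j(q_0^j)^\top\bar\sigma^j_u-\E[\bar h_3]^\top\bar b_u-\bar h_4^\top.
\end{align*}
The first is the $u$-derivative of the usual Hamiltonian along the optimal pair. The second is the process $\hat K$ of \cite[Lemma 3.4]{Y25}, written out.

\begin{theorem}[{\cite[Theorem 2.6]{Y25}, with Assumption \ref{ass-R} made explicit}]\label{thm-main}
Let Assumptions \ref{ass-lip}--\ref{ass-diff} hold and let $\bar u$ be optimal. In cases (i) and (iii) below, let Assumptions \ref{ass-G} and \ref{ass-R} hold as well, and put $\lambda=R(\tau)/G(\tau)$. Then for every $u\in U$ and for $\dd t\otimes P$-almost every $(t,\omega)\in[0,\tau)\times\Omega$ we have the following.

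(i). If $\tau<T$, then
\begin{equation}\label{mp1}
\big(H_u(t)-\lambda\hat K(t)\big)(u-\bar u(t))\le0.
\end{equation}

(ii). If $\bar M>0$ on $[0,T]$, then
\begin{equation}\label{mp0}
H_u(t)(u-\bar u(t))\le0.
\end{equation}

(iii). If the first zero of $\bar M$ is $T$, then \eqref{mp1} or \eqref{mp0} holds.
\end{theorem}

\begin{remark}\upshape
As in \cite{Y25}, the quantifiers precede the alternative in (iii). They cannot be moved inside it (Example \ref{ex-boundary}). However, one fixed convex combination of the two inequalities holds throughout (Theorem \ref{thm-interval}).
\end{remark}

\section{Stochastic maximum principle}\label{sec-smp}

Assumptions \ref{ass-lip}--\ref{ass-diff} are in force in this section. Fix $v$ with $\bar u+v\in\mathcal U$. For $0<\rho<1$, let $u^\rho=\bar u+\rho v\in\mathcal U$ and $\tau_\rho=\tau^{u^\rho}$. The symbol $\Delta$ denotes a quantity under $u^\rho$ minus the same quantity under $\bar u$, \emph{at the same time}. For example, $\Delta X=X^{u^\rho}-\bar X$, $\Delta b=b(X^{u^\rho},u^\rho)-\bar b$ and $\Delta C=C^{u^\rho}-\bar C$. By \eqref{stab},
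\begin{equation}\label{dx}
\E\sup_{t\le T}|\Delta X(t)|^2=O(\rho^2).
\end{equation}
We begin with an integrated form of Taylor's formula.

\begin{lemma}\label{lem-taylor}
Let $\varphi(t,\omega,z)$ be real-valued, measurable, and differentiable in $z$ on a convex set $D\subset\R^n$, with $|\varphi_z|\le\eta(t,\omega)+c|z|$ and $\|\eta\|<\infty$. Let $\bar z,z^\rho$ be $D$-valued processes with $\|\bar z\|<\infty$ and $\|z^\rho-\bar z\|=O(\rho)$. Then
\[
\E\int_0^T\big|\varphi(z^\rho)-\varphi(\bar z)-\varphi_z(\bar z)^\top(z^\rho-\bar z)\big|\,\dd t=o(\rho).
\]
\end{lemma}

\begin{proof}
Write the integrand as $\varepsilon_\rho|z^\rho-\bar z|$, with $\varepsilon_\rho=0$ where $z^\rho=\bar z$. By the Cauchy--Schwarz inequality it suffices to show that $\|\varepsilon_\rho\|\to0$. The mean value theorem gives $\varepsilon_\rho\le\zeta+c|z^\rho-\bar z|$ with $\zeta=2\eta+2c|\bar z|$, so $\|\varepsilon_\rho\|\le\|\varepsilon_\rho\wedge\zeta\|+O(\rho)$. Every sequence $\rho\to0$ has a subsequence along which $z^\rho\to\bar z$, and hence $\varepsilon_\rho\to0$, almost everywhere. Dominated convergence finishes the proof.
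\end{proof}

The next lemma gives the increments of the cost and of the mean target near $\tau$. Set
\[
A(v)=\E\int_0^\tau H_u(t)v(t)\,\dd t,\qquad B(v)=\E\int_0^\tau\hat K(t)v(t)\,\dd t.
\]

\begin{lemma}\label{lem-incr}
We have $\sup_{t\le T}|\Delta M(t)|=O(\rho)$. Moreover, as $(\rho,t)\to(0,\tau)$,
\begin{equation}\label{incr}
\rho^{-1}\Delta C(t)\to-A(v),\qquad \rho^{-1}\Delta M(t)\to-B(v).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{dx}, each of the four arguments of $h$ changes by $O(\rho)$ in the norm $\|\cdot\|$. So Lemma \ref{lem-taylor} gives, uniformly in $t$,
\[
\Delta M(t)=\E\int_0^t\Big(\bar h_1^\top\E[\Delta X]+\bar h_2^\top\Delta X+\bar h_3^\top\E[\Delta b]+\rho\,\bar h_4^\top v\Big)\dd s+o(\rho).
\]
This is $O(\rho)$ by the Cauchy--Schwarz inequality. Since $\E[\xi^\top\E[\xi']]=\E[\E[\xi]^\top\xi']$, it can be rewritten as
\begin{equation}\label{running}
\Delta M(t)=\E\int_0^t\Delta f_0\,\dd s+o(\rho),
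\end{equation}
where $f_0(s,x,u)=\big(\E[\bar h_1(s)]+\bar h_2(s)\big)^\top x+\E[\bar h_3(s)]^\top b(x,u)+\bar h_4(s)^\top u$. To first order, then, the mean target is an ordinary running cost, and the two limits can be proved together.

Let $(\ell,\psi,\pi,\kappa)$ be either $(f,\Psi,p,q)$ or $(f_0,0,p_0,q_0)$, and put
\[
\mathcal H(s,x,u)=b(x,u)^\top\pi(s)+\sum_j\sigma^j(x,u)^\top\kappa^j(s)-\ell(s,x,u).
\]
On $[0,\tau]$, the row vector $\bar{\mathcal H}_u^\top$ is $H_u$ or $\hat K$ respectively, and both \eqref{adj} and \eqref{adj0} read
\[
-\dd\pi=\bar{\mathcal H}_x\,\dd s-\kappa\,\dd W,\qquad \pi(\tau)=-\bar\psi_x(\tau).
\]
Continue this equation to $[\tau,T]$ with $\kappa=0$. There it is a pathwise linear ordinary differential equation with bounded coefficient and square-integrable free term. Thus $\pi$ is adapted and continuous on $[0,T]$, and $\E\sup_{s\le T}|\pi(s)|^2<\infty$.

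By It\^o's product rule, $\pi^\top\Delta X$ has drift
\[
\pi^\top\Delta b+\sum_j(\kappa^j)^\top\Delta\sigma^j-\bar{\mathcal H}_x^\top\Delta X=\Delta\ell+\Delta\mathcal H-\bar{\mathcal H}_x^\top\Delta X.
\]
Its local martingale part is a martingale, because $\pi$ and $\Delta X$ have square-integrable suprema and $\|\kappa\|,\|\Delta\sigma\|<\infty$. As $\Delta X(0)=0$, we get for every $t\in[0,T]$
\begin{equation}\label{identity}
\E\bigg[\int_0^t\Delta\ell\,\dd s+\Delta\psi(t)\bigg]
=-\E\int_0^t\big(\Delta\mathcal H-\bar{\mathcal H}_x^\top\Delta X\big)\dd s+\E\big[\Delta\psi(t)+\pi(t)^\top\Delta X(t)\big].
\end{equation}

Lemma \ref{lem-taylor} applies to $\mathcal H$, with $z=(x,u)$ and $\eta=c\big(1+|\pi|+|\kappa|+\sum_i(|\bar h_i|+\E|\bar h_i|)\big)$. Hence the first term on the right of \eqref{identity} is $-\rho\,\E\int_0^t\bar{\mathcal H}_u^\top v\,\dd s+o(\rho)$, uniformly in $t$. Next, $|\Delta\psi-\bar\psi_x^\top\Delta X|\le c|\Delta X|^2$, so by \eqref{dx} the second term has absolute value at most
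\[
c\rho\,\big(\E|\pi(t)+\bar\psi_x(t)|^2\big)^{1/2}+c\rho^2.
\]
The process $\pi+\bar\psi_x$ is continuous and vanishes at $\tau$, so this expectation tends to $0$ as $t\to\tau$ by dominated convergence. Dividing \eqref{identity} by $\rho$, and using \eqref{running} for $\Delta M$, we obtain \eqref{incr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $\Lambda$ be $\{\lambda\}$, $\{0\}$ or $\{0,\lambda\}$ in cases (i), (ii) or (iii) respectively. We claim that for each $v$ with $\bar u+v\in\mathcal U$,
\begin{equation}\label{claim}
A(v)\le\mu B(v)\quad\text{for some }\mu\in\Lambda.
\end{equation}

First, $\tau_\rho\to\tau$. Indeed, $M^{u^\rho}\to\bar M$ uniformly, and $\bar M$ is continuous and positive on $[0,\tau)$, so $\liminf\tau_\rho\ge\tau$. This suffices if $\tau=T$. If $\tau<T$, then $\bar M(\tau)=0$, and the nonzero derivative $\bar M'(\tau)=G(\tau)$ must be negative. For each $s>\tau$ close to $\tau$ we therefore have $\bar M(s)<0$, and so $\tau_\rho\le s$ for small $\rho$.

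Optimality and Lemma \ref{lem-incr} now give
\begin{equation}\label{opt}
\begin{aligned}
0\le J(u^\rho)-J(\bar u)&=\Delta C(\tau_\rho)+\bar C(\tau_\rho)-\bar C(\tau)\\
&=-\rho A(v)+\bar C(\tau_\rho)-\bar C(\tau)+o(\rho).
\end{aligned}
\end{equation}
Each $u^\rho$ either misses the target, in which case $\tau_\rho=T$, or reaches it, in which case $M^{u^\rho}(\tau_\rho)=0$. Take a sequence $\rho\to0$ along which the same alternative occurs.

If the target is missed, then $\tau=\tau_\rho=T$. So $0\in\Lambda$, and \eqref{opt} gives $A(v)\le0$.

If the target is reached, then Lemma \ref{lem-incr} gives
\begin{equation}\label{hit}
\bar M(\tau_\rho)=-\Delta M(\tau_\rho)=\rho B(v)+o(\rho).
\end{equation}
In particular $\bar M(\tau)=0$, so we are in case (i) or (iii), and $\lambda\in\Lambda$. By \eqref{rates} and Assumptions \ref{ass-G} and \ref{ass-R}, $\bar C'(\tau)=R(\tau)$ and $\bar M'(\tau)=G(\tau)\ne0$. Therefore
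\begin{equation}\label{ratio}
\bar C(t)-\bar C(\tau)=(\lambda+o(1))\,\bar M(t)\qquad\text{as }t\to\tau.
\end{equation}
Substituting \eqref{ratio} and \eqref{hit} into \eqref{opt} gives $A(v)\le\lambda B(v)$. This proves \eqref{claim}.

Finally, fix $u\in U$ and take $v=\mathbf 1_S\,(u-\bar u)$, where $S$ is the progressively measurable set
\[
S=\big\{(t,\omega):t<\tau,\ (H_u(t)-\mu\hat K(t))(u-\bar u(t))>0\text{ for all }\mu\in\Lambda\big\}.
\]
Then $\bar u+v\in\mathcal U$. If $S$ had positive measure, we would have $A(v)>\mu B(v)$ for all $\mu\in\Lambda$, contrary to \eqref{claim}. So $S$ is null, which is the assertion in each of the three cases.
\end{proof}

\begin{remark}\label{rem-ito}\upshape
Like \cite{Y25}, we used It\^o's formula for $\Psi$, namely in \eqref{rates}. If $\Psi_{xx}$ is bounded but not continuous, that identity is justified as follows. Put $\xi=\bar X(t+\varepsilon)-\bar X(t)$, so that $\E|\xi|^4\le c\varepsilon^2$ by Assumption \ref{ass-growth}. The second-order Taylor remainder of $\Psi$ at $\bar X(t)$ is $\delta|\xi|^2$, where $\delta$ is bounded and tends to $0$ a.s.\ as $\varepsilon\downarrow0$. By the It\^o isometry,
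\[
\E[\bar\Psi(t+\varepsilon)-\bar\Psi(t)]=\int_t^{t+\varepsilon}\E\Big[\bar\Psi_x(t)^\top\bar b(s)+\frac12\sum_j\bar\sigma^j(s)^\top\bar\Psi_{xx}(t)\bar\sigma^j(s)\Big]\dd s+e,
\]
with $|e|\le c\varepsilon(\E\delta^2)^{1/2}+c\varepsilon^{3/2}$. Thus $\E[\bar\Psi]$ is Lipschitz. Its right derivative is $R-\E[\bar f]$ at every Lebesgue point of the bounded $L^1(\Omega)$-valued map $(\bar b,\bar\sigma\bar\sigma^\top)$, hence almost everywhere. This gives \eqref{rates}.
\end{remark}

\section{Conditions at the terminal time}\label{sec-terminal}

This section is not needed for the proof of Theorem \ref{thm-main}. Two examples show why the theorem is stated as it is. In both, $m=d=1$, $y_0=1$, and $b,\sigma,g,\Psi$ vanish. The functions $f$ and $h$ are affine in $u$ and independent of the other variables, and $U$ is compact. So the coefficients are uniformly continuous, Assumptions \ref{ass-lip}--\ref{ass-diff} hold, and all the adjoint processes are zero.

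\begin{example}[Assumption \ref{ass-R} cannot be omitted]\label{ex-version}\upshape
Let $T=3$, $U=[\frac12,\frac32]\times[0,1]$, $h=-u_1$ and $f=u_1+u_2$. Every control reaches the target by time $2$, so
\[
J(u)=1+\E\int_0^{\tau^u}u_2(t)\,\dd t\ge1.
\]
Hence the control with $\bar u(t)=(1,0)$ for $t\ne1$ and $\bar u(1)=(1,1)$ is optimal. It has $\tau=1<T$ and $G\equiv-1$, so all the printed hypotheses of \cite[Theorem 2.6]{Y25} hold. Here $H_u=(-1,-1)$, $\hat K=(1,0)$ and $\lambda=R(1)/G(1)=-2$. For $u=(\frac32,0)$, the left side of \eqref{mp1} equals $\frac12$ for all $t<1$, so \eqref{mp1} fails. It becomes true if $R(1)=2$ is replaced by the limit of the local averages of $R$, which is $1$.
\end{example}

\begin{example}[The alternative in (iii) is pointwise]\label{ex-boundary}\upshape
Let $T=1$, $U=[0,2]$, $h=-u$ and $f=-1-u$. Since $M^u(\tau^u)\ge0$,
\[
J(u)=-\tau^u-\E\int_0^{\tau^u}u(t)\,\dd t\ge-2.
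\]
So $\bar u\equiv1$ is optimal. It falls under case (iii) and satisfies Assumptions \ref{ass-G} and \ref{ass-R}, with $H_u=\hat K=1$ and $\lambda=2$. Inequality \eqref{mp1} says $u\ge1$, and \eqref{mp0} says $u\le1$. Each $u\in U$ satisfies one of them, but neither holds on all of $U$.
\end{example}

Adding the usual separation argument to Section \ref{sec-smp} gives a statement that covers both examples. In cases (i) and (iii), under Assumption \ref{ass-G}, the ratio
\[
r(t)=\frac{\bar C(t)-\bar C(\tau)}{\bar M(t)}
\]
is defined for $t\ne\tau$ near $\tau$. Let $\lambda_-$ and $\lambda_+$ be its lower and upper limits at $\tau$. They do not change when $\bar u$ is modified on a null set. They are finite if $U$ is bounded, since $R$ is then bounded. Under Assumption \ref{ass-R}, both equal $\lambda$.

\begin{theorem}\label{thm-interval}
Let Assumptions \ref{ass-lip}--\ref{ass-G} hold, let $\bar u$ be optimal and fall under case (i) or (iii), and suppose that $\lambda_-$ and $\lambda_+$ are finite. Let $[\alpha,\beta]$ be $[\lambda_-,\lambda_+]$ in case (i) and $[\lambda_-\wedge0,\lambda_+\vee0]$ in case (iii). Then there is a constant $\mu\in[\alpha,\beta]$ such that, for every $u\in U$,
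\[
\big(H_u(t)-\mu\hat K(t)\big)(u-\bar u(t))\le0\qquad\text{a.e.\ on }[0,\tau)\times\Omega.
\]
In particular, in case (iii) of Theorem \ref{thm-main} this holds with $\mu=\theta\lambda$ for a constant $\theta\in[0,1]$.
\end{theorem}

\begin{proof}
The proof of \eqref{claim} used Assumption \ref{ass-R} only for \eqref{ratio}. Set $r(\tau)=\lambda_-$ and use instead the identity $\bar C(\tau_\rho)-\bar C(\tau)=r(\tau_\rho)\bar M(\tau_\rho)$, along a subsequence on which $r(\tau_\rho)$ converges. This gives \eqref{claim} with $\Lambda=[\alpha,\beta]$, and hence with $\Lambda=\{\alpha,\beta\}$. So the convex set
\[
\big\{\big(A(v)-\alpha B(v),\,A(v)-\beta B(v)\big):\bar u+v\in\mathcal U\big\}\subset\R^2
\]
does not meet the open positive quadrant. A separating line gives weights $w_1,w_2\ge0$ with $w_1+w_2=1$ such that $A(v)\le(w_1\alpha+w_2\beta)B(v)$ for all such $v$. Put $\mu=w_1\alpha+w_2\beta$, and apply the last paragraph of the proof of Theorem \ref{thm-main} with $\Lambda=\{\mu\}$.
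\end{proof}

\section{Conclusion}\label{sec-con}

Under the hypotheses of \cite{Y25}, together with the regularity of the cost rate that its proof uses, the maximum principle follows from the identity \eqref{identity} and the scalar relation \eqref{ratio}. The only facts needed about the perturbed terminal time are that it converges and that the mean target vanishes there whenever the target is reached. We have not considered the recursive costs of \cite{WY23} or the non-convex control domains of \cite{SY24}. To treat them in the same way, one would need the analogue of Lemma \ref{lem-incr}.

\end{document}
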